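\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\title{Multilevel Spectral Sparsification of Simplicial Complexes\\ of Large Minimum Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral sparsification of a simplicial complex discards simplices of one dimension and retains the whole skeleton below it. For a dense $d$-dimensional complex on $n$ vertices, this leaves on the order of $n^d$ simplices. Osting, Palande and Wang asked whether several dimensions can be sparsified together, with the output still a simplicial complex.

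We give such a construction for all dimensions at once. Fix $d$ and $\epsilon$, and let $K$ be a pure $d$-complex in which every $(d-1)$-simplex lies in at least $\Delta$ simplices of dimension $d$. Then $K$ has a weighted spanning subcomplex that keeps an $O((\log n/\Delta)^i)$ fraction of the $i$-simplices for every $i$, and whose normalized up, down and Hodge Laplacians have the same spectra as those of $K$, as sets, up to additive error $\epsilon$. No expansion is assumed. For $\Delta=\Omega(n)$ the subcomplex has $O(n\log^d n)$ simplices in total. Eigenvalues separated from the spectra of the links are preserved with multiplicity. If the Hodge Laplacians of the links have least eigenvalue at least $\epsilon$ below their top dimension, then in dimensions at most $d-2$ real cohomology is preserved exactly, and small eigenvalues of the up Laplacians are preserved to relative error $\epsilon$. For $d\ge2$, random complexes show that the size bounds are optimal up to a factor $n^{O(\epsilon)}$.
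\end{abstract}

\section{Introduction}

A simplicial complex carries a Laplacian in each dimension, and the Laplacian in dimension $i$ has one row for every $i$-simplex. On $n$ vertices there can be on the order of $n^{i+1}$ such rows. A sparse substitute for a complex should therefore be small in every dimension. The difficulty is that the dimensions constrain each other. Removing an edge removes all the triangles through it, so a good sparsifier of the underlying graph may support no triangles at all.

\para{Sparsification of graphs and simplicial complexes.}
Spielman and Srivastava~\cite{SS} approximated the Laplacian of any graph using $O(n\log n/\epsilon^2)$ edges, and Batson, Spielman and Srivastava~\cite{BSS} removed the logarithm. Osting, Palande and Wang~\cite{OPW} carried the first of these results over to the up Laplacian of a complex, by sampling $d$-simplices according to a generalized effective resistance. Savostianov, Schaub, Guglielmi and Tudisco~\cite{SSGT} studied how to approximate the sampling probabilities quickly. These methods leave the $(d-1)$-skeleton, and hence the order of the Laplacian matrices, unchanged.

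The discussion in~\cite{OPW} poses the problem of \emph{multilevel and Hodge sparsification}: to thin several dimensions simultaneously, remain a simplicial complex, and preserve the spectral properties of each. It also asks for a connection with homological sparsification. Constructions of the latter kind, such as Sheehy's for Vietoris--Rips filtrations of doubling metrics~\cite{Sheehy}, do reduce every dimension, but their guarantees concern persistent homology.

Once $i$-simplices are removed, the two Laplacians in dimension $i$ have different orders, and most eigenvalues must disappear. A multilevel theorem has to say which ones. In our construction only eigenvalues close to the spectrum of some link can lose multiplicity, and even these remain visible in the spectrum.

\para{High-dimensional expanders.}
Sparse substitutes for the complete complex are known as high-dimensional expanders. Bounded-degree examples were constructed algebraically by Lubotzky, Samuels and Vishne~\cite{LSV} and by Kaufman and Oppenheim~\cite{KO}; see Hopkins and Ray~\cite{HR} for a recent simple construction of subpolynomial degree. Dikstein~\cite{Dik} showed that high-dimensional expanders can be randomly pruned while their links remain expanding. The rule that we use, which keeps the simplices that a random vertex coloring maps into a second expander, goes back to that work as far as we know. In the expanding case, Garland's method~\cite{Garland} controls the Laplacians through the links. For a general complex the links do not determine the spectrum, and the global eigenvalues that they miss are the ones of interest in data analysis. Our main task is to follow these eigenvalues through the construction.

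\para{Contributions.}
We consider pure weighted $d$-complexes of minimum degree at least $\Delta$, with normalized Laplacians, and we fix $d$ and $\epsilon$.
\begin{itemize}
\item We sparsify all dimensions at once, keeping an $O((\log n/\Delta)^i)$ fraction of the $i$-simplices. The up, down and Hodge spectra are preserved as sets to additive error $\epsilon$, and with multiplicity away from the spectra of the links; see Theorem~\ref{thm:main}(a,b).
\item When the Hodge Laplacians of the links have a gap in the relevant dimensions, the same subcomplex preserves real cohomology, and it preserves small eigenvalues to relative error; see Theorem~\ref{thm:main}(c,d). It is then both a spectral and a homological sparsifier.
\item For $d\ge2$ we show that, on random complexes, the number of simplices in each dimension is optimal up to a factor $n^{O(\epsilon)}$; see Theorem~\ref{thm:lower}.
\item We derive consequences for local spectral expansion, for the spectrum of the clustering matrix of~\cite{OPW}, and for regularized label propagation on the retained simplices.
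\end{itemize}
Section~\ref{sec:background} fixes notation and collects the tools. Section~\ref{sec:algorithm} contains the algorithm, the main theorem and its proof. The lower bound is in Section~\ref{sec:lower}, the applications are in Section~\ref{sec:applications}, and Section~\ref{sec:discussion} describes what remains open.

\section{Background}
\label{sec:background}

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $\epsilon$ unless stated otherwise, and $\|\cdot\|$ denotes the operator norm of a matrix.

\para{Weighted simplicial complexes.}
All complexes are finite and contain the empty simplex, of dimension $-1$. Cohomology $H^i$ is reduced and has real coefficients. We write $n_i(K)$ for the number of $i$-simplices of $K$. A \emph{coface} of $\sigma$ is a simplex $\sigma\cup v$ with one more vertex. Given positive weights $w$ on all simplices, put
\[
\omega(\sigma)=\sum_{v}\frac{w(\sigma\cup v)}{w(\sigma)},
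\]
where the sum is over the cofaces of $\sigma$. A weighted $d$-complex is \emph{normalized} if $\omega(\sigma)=1$ whenever $\dim\sigma<d$~\cite{HJ}. Such a complex is pure, and its weights are determined by those of its $d$-simplices, which are arbitrary.

A normalized complex has \emph{minimum degree at least $\Delta$} if
\begin{equation}\label{eq:spread}
w(\sigma\cup v)\le w(\sigma)/\Delta
\end{equation}
for all cofaces of all $(d-1)$-simplices $\sigma$. When the $d$-simplices have equal weights, this says that every $(d-1)$-simplex has at least $\Delta$ cofaces. Inequality~\eqref{eq:spread} then holds in all lower dimensions, by downward induction:
\[
w(\sigma\cup v)=\sum_u w(\sigma\cup v\cup u)\le\sum_u w(\sigma\cup u)/\Delta\le w(\sigma)/\Delta .
\]
In particular, every simplex of dimension less than $d$ has at least $\Delta$ cofaces.

\para{Laplace operators.}
Cochains carry the inner product $\sum_\sigma w(\sigma)a(\sigma)b(\sigma)$. In the natural orthonormal bases, the coboundary operator $\delta_i$ is the matrix $D_i$ with nonzero entries
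\[
D_i(\sigma\cup v,\sigma)=\pm\sqrt{w(\sigma\cup v)/w(\sigma)},
\]
where the sign is given by the orientations, and $D_d=0$. By \emph{a Laplacian} $\Lcal$ we mean any one of
\[
\Lcal_i^{\up}=D_i^TD_i,\qquad \Lcal_i^{\mathrm{down}}=D_{i-1}D_{i-1}^T,\qquad \Lcal_i=\Lcal_i^{\up}+\Lcal_i^{\mathrm{down}}\qquad(0\le i\le d).
\]
The last is the Hodge Laplacian, and its kernel is isomorphic to $H^i$. We write $\Lcal_K$ when the complex needs to be named.

Each row of $D_i$ has at most $d+1$ nonzero entries. By Cauchy--Schwarz, if $E$ is obtained from $D_i$ by setting some entries to zero, then
\begin{equation}\label{eq:norm}
\|E\|^2\le(d+1)\max_\sigma\sum_{\sigma'}E(\sigma',\sigma)^2 .
\end{equation}
All complexes below have $\omega\le2$, so $\|D_i\|=O(1)$.

We use two standard perturbation facts, for small $t$. Changing every $D_i$ by $O(t)$ in norm moves the ordered eigenvalues of every Laplacian by $O(t)$. Multiplying a matrix on both sides by matrices $I+O(t)$ changes each singular value by a factor $1+O(t)$. Both facts apply when the inner products on the cochain spaces are distorted by a factor $1+O(t)$.

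\para{Links and the local spectrum.}
For $\tau\in K$, the cochains supported on simplices containing $\tau$ form a cochain complex $C^\tau$. Its coboundary matrices $D_i^\tau$ are submatrices of the $D_i$, and we write $\Lcal^\tau$ for the Laplacians built from them. Thus $\Lcal^\varnothing=\Lcal$. Up to a change of orientations, $\Lcal^\tau$ in dimension $i$ is the corresponding Laplacian of the link of $\tau$ in dimension $i-|\tau|$. It is an empty matrix if $|\tau|>i+1$. Define
\[
\Sigma^\tau(\Lcal)=\bigcup_{\tau'\supsetneq\tau}\operatorname{spec}\Lcal^{\tau'},\qquad \theta_i(K)=\min\Sigma^\varnothing(\Lcal_i).
\]
We call $\Sigma^\varnothing(\Lcal)$ the \emph{local spectrum} and $\theta_i$ the \emph{local gap}. The condition that $\theta_i>0$ for all $i<d$ says that links of nonempty simplices have cohomology only in their top dimension, as in a manifold. We always have $\theta_d=0$.

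\begin{lemma}\label{lem:local}
In a normalized complex of minimum degree at least $\Delta$, every point of $\Sigma^\varnothing(\Lcal)$ is within $O(\Delta^{-1/2})$ of an eigenvalue of $\Lcal$.
\end{lemma}

\begin{proof}
A simplex that does not contain $\tau$ has at most one coface that does. By~\eqref{eq:spread} and~\eqref{eq:norm}, deleting the corresponding entries changes each $D_i$ by $O(\Delta^{-1/2})$. After the deletion, $D_i^\tau$ is a diagonal block.
\end{proof}

Two symmetric matrices, possibly of different orders, are \emph{$t$-matched outside $\Sigma$} if some of their eigenvalues, counted with multiplicity, can be paired one-to-one so that paired eigenvalues differ by at most $t$ and every unpaired eigenvalue of either matrix is within $t$ of $\Sigma$.

\para{Sparse patterns.}
A \emph{$\gamma$-pattern} is a probability distribution $\nu$ on $[m]^r$ with uniform one-coordinate marginals and the following property. Conditionally on any values of any set of coordinates, any two other coordinates $x_a,x_b$ satisfy
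\[
|\operatorname{Cov}(f(x_a),g(x_b))|\le\gamma\sqrt{\operatorname{Var}f(x_a)\operatorname{Var}g(x_b)}\qquad\text{for all } f,g.
\]
If $x$ assigns values to only some of the coordinates, $\nu(x)$ denotes its marginal probability.

\begin{proposition}[from Kaufman and Oppenheim~\cite{KO}]\label{prop:pattern}
For $r\ge3$ and $\gamma>0$ there is $B=B(r,\gamma)\ge1$ such that, for every $N\ge1$, there is a $\gamma$-pattern on $[m]^r$ with $N/B\le m\le N$ whose support has at most $Bm$ points.
\end{proposition}

\begin{proof}
For a prime $q>r^2$ and every sufficiently large $s$, the construction of~\cite{KO} gives a pure $r$-partite complex of dimension $r-1$ with the following properties. Its parts are the coset spaces of $r$ subgroups of $G_s=\mathrm{SL}_r(\mathbb F_q[t]/(t^s))$. These subgroups have a common order, bounded in terms of $q$ and $r$. The group $G_s$ is transitive on top simplices. In every link of dimension at least one, including the whole complex, the random walk on the $1$-skeleton has second eigenvalue at most $1/(\sqrt q-r)$.

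Let $\nu$ be uniform on the top simplices. In a link with $k$ parts, take mean-zero, variance-one functions $f,g$ on two of the parts, and put zero on the other parts. The resulting function has Rayleigh quotient $\Exp[fg]/(k-1)$ for the walk. Hence $\nu$ is a $\gamma$-pattern when $q$ is large. Its support has at most $|G_s|$ points, and $|G_s|/m$ is bounded. Since $|G_{s+1}|=q^{r^2-1}|G_s|$, consecutive values of $m$ have bounded ratio. For $N$ below the first such value, take $m=1$.
\end{proof}

For $S\subseteq[r]$, let $\Fcal_S\subseteq L^2(\nu)$ be the space of functions of the coordinates in $S$. Let $\mathcal H_S$ be the orthogonal complement in $\Fcal_S$ of $\sum_{S'\subsetneq S}\Fcal_{S'}$, so that $\mathcal H_\varnothing$ consists of the constants. The next lemma is a form of the approximate Efron--Stein decomposition~\cite{DD,GLL}.

\begin{lemma}\label{lem:ES}
If $\eta=2^rr^2\gamma<1$, then summation $\bigoplus_{S'\subseteq S}\mathcal H_{S'}\to\Fcal_S$ is an isomorphism that changes squared norms by a factor $1\pm\eta$. The same holds after conditioning $\nu$ on some coordinates.
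\end{lemma}

\begin{proof}
Let $P_S$ be the orthogonal projection onto $\Fcal_S$. We claim that
\[
\|P_SP_{S'}-P_{S\cap S'}\|\le|S\setminus S'|\,|S'\setminus S|\,\gamma .
\]
This is trivial if one difference is empty, and it is the definition of a pattern if both are singletons. Otherwise, taking adjoints if necessary, assume $|S\setminus S'|\ge2$ and pick $a\in S\setminus S'$. Write $P_SP_{S'}=P_SP_{S'\cup a}P_{S'}$, and apply induction first to the pair $(S,S'\cup a)$ and then to $((S\cap S')\cup a,S')$. This proves the claim.

For $S\ne S'$, the projection $P_{S\cap S'}$ kills $\mathcal H_S$ or $\mathcal H_{S'}$. Unit vectors in these spaces therefore have inner product at most $r^2\gamma$ in absolute value, which gives the norm bound. Surjectivity follows by induction on $|S|$. The argument uses only the covariance condition, which survives conditioning.
\end{proof}

\para{Matrix concentration.}
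Let $Y_v$ be independent positive semidefinite matrices of order $p$, with $\|Y_v\|\le a$ and $\|\sum_v\Exp Y_v\|\le b$. For $0<\zeta\le b$, the matrix Bernstein inequality~\cite{Tropp} gives
\begin{equation}\label{eq:bernstein}
\Pr\Big[\Big\|\sum_v(Y_v-\Exp Y_v)\Big\|>\zeta\Big]\le2p\exp\Big(-\frac{\zeta^2}{3ab}\Big).
\end{equation}

\section{Multilevel sparsification of simplicial complexes}
\label{sec:algorithm}

\para{Sparsification algorithm.}
Algorithm~\ref{alg} makes its random choices at the vertices, and it keeps a simplex when these choices fit a pattern. Every face of a kept simplex is kept, so the output is a complex. Because the pattern has only $Bm$ points, an $i$-simplex with no pinned vertex survives with probability at most $Bm^{-i}$. We will take $m$ of order $\Delta/\log n$. The pinned vertices serve only to retain eigenvalues that come from rare links.

\begin{algorithm}[ht]
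\caption{$J=\mathbf{Multilevel}(K,\nu,Z)$}
\label{alg}
\KwData{A normalized $d$-complex $K$, a pattern $\nu$ on $[m]^r$, and a set $Z$ of at most $r$ pinned vertices.}
\KwResult{A weighted subcomplex $J$ of $K$.}
Give each vertex $v\notin Z$ a class $c(v)\in[r]$ and a color $\chi(v)\in[m]$, independently and uniformly at random\;
Give the vertices of $Z$ distinct classes, and put $\chi(v)=x^*_{c(v)}$ for $v\in Z$, where $x^*$ is a fixed point in the support of $\nu$\;
Keep $\sigma\in K$ if its vertices have distinct classes and $\nu(\chi_\sigma)>0$, where $\chi_\sigma$ assigns the value $\chi(v)$ to the coordinate $c(v)$ for each $v\in\sigma$\;
Give each kept $d$-simplex $\sigma$ the weight $w(\sigma)\,m^{d+1}\nu(\chi_\sigma)$, and define the lower weights by normalization.
\end{algorithm}

\begin{theorem}\label{thm:main}
For $d\ge1$ and $0<\epsilon<1$ there is a constant $C=C(d,\epsilon)$ with the following property. Let $K$ be a normalized $d$-complex on $n$ vertices with minimum degree at least $\Delta\ge1$. Then $K$ has a pure $d$-dimensional subcomplex $J$ on the same vertex set, with normalized weights $w_J$, such that $w_J(v)=(1\pm\epsilon)w(v)$ at every vertex,
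\begin{equation}\label{eq:size}
n_i(J)\le C\Big(\frac{\log n}{\Delta}\Big)^{i}n_i(K)\qquad(0\le i\le d),
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] For every Laplacian, each eigenvalue of $\Lcal_J$ is within $\epsilon$ of an eigenvalue of $\Lcal_K$, and conversely.
\item[(b)] For every Laplacian and every $\tau\in J$, including $\tau=\varnothing$, the matrices $\Lcal_J^\tau$ and $\Lcal_K^\tau$ are $\epsilon$-matched outside $\Sigma^\tau(\Lcal_K)$.
\item[(c)] Suppose $1\le i<d$ and $\theta=\theta_i(K)\ge\epsilon$. Let $\lambda_k$ denote the $k$-th smallest nonzero eigenvalue of $\Lcal^{\up}_{i-1}$, or $\infty$ if $k$ exceeds the rank. Then
\[
\min\{\lambda_k(J),\theta\}=(1\pm\epsilon)\min\{\lambda_k(K),\theta\}\qquad\text{for all }k.
\]
\item[(d)] If $\theta_i(K)\ge\epsilon$, the restriction $H^i(K)\to H^i(J)$ is injective. It is bijective if, in addition, either $\theta_{i+1}(K)\ge\epsilon$ or all nonzero eigenvalues of the Hodge Laplacian of $K$ in dimension $i$ are at least $\epsilon$.
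\end{enumerate}
\end{theorem}

The proof first enlarges $K$ by multiplying it with the pattern, and then selects one vertex above each vertex of $K$. Up to small errors, the first operation only adds copies of links to the cochain complex, and the second only removes such copies. Two lemmas of linear algebra are needed for the second operation.

\para{Sampling blocks is almost a rotation.}
Let $z=(v,x)$ range over pairs with $v$ in a finite set and $x\in[m]$. Choose $\chi(v)\in[m]$ independently and uniformly. Put $\rho_z=m$ if $x=\chi(v)$, and $\rho_z=0$ otherwise. For a map $G=(G_z)_z$ into an orthogonal sum indexed by $z$, write $\widetilde G=(\sqrt{\rho_z}\,G_z)_z$.

\begin{lemma}\label{lem:rotation}
Let $T=\bigoplus_zT_z$ be block diagonal. Let $G$ be a map into the domain of $T$, and let $F$ be a map into its codomain. Suppose that all dimensions are $n^{O(1)}$, that $\|T\|,\|G\|,\|F\|=O(1)$, and that $\|G_z\|^2,\|F_z\|^2=O(1/\Delta)$. Let $0<\eta<1$. Except with probability $\eta^{-1}n^{O(1)}\exp(-\Omega(\eta^8\Delta/m))$, there are orthogonal matrices $U,U'$ such that $U'$ preserves the range of $T$ and
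\[
\|UG-\widetilde G\|,\quad\|U'F-\widetilde F\|,\quad\|U'TU^T-T\|\ =\ O(\eta).
\]
\end{lemma}

\begin{proof}
We first note a fact about matrices $\Phi,\Psi$ of the same shape:
\begin{equation}\label{eq:gram}
\|\Phi^T\Phi-\Psi^T\Psi\|\le\zeta\quad\Longrightarrow\quad\|V\Phi-\Psi\|\le2\sqrt\zeta\ \text{ for some orthogonal }V.
\end{equation}
Indeed, $\Psi$ has norm at most $\sqrt\zeta$ on $\ker\Phi$, so we may restrict both maps to $(\ker\Phi)^\perp$ at that cost. The domain is now no larger than the codomain. Hence $\Phi=V_1|\Phi|$ and $\Psi=V_2|\Psi|$ with isometries $V_1,V_2$, where $|\Phi|=(\Phi^T\Phi)^{1/2}$. Choose $V$ with $VV_1=V_2$, and use $\||\Phi|-|\Psi|\|\le\sqrt\zeta$~\cite[Theorem~X.1.1]{Bhatia}.

Write $T=W|T|$, where $W$ is the partial isometry with the same kernel as $T$. For $k\ge1$ let $P_k$ be the spectral projection of $|T|$ for the interval $((k-1)\eta,k\eta]$. Only $O(1/\eta)$ of these are nonzero. Let $P_0$ and $P_{-1}$ be the projections onto $\ker T$ and $\ker T^T$. Define
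\[
\Phi_{-1}=P_{-1}F,\qquad\Phi_0=P_0G,\qquad\Phi_k=\big[\,P_kG\quad P_kW^TF\,\big]\quad(k\ge1),
\]
and define $\widetilde\Phi_k$ in the same way from $\widetilde G$ and $\widetilde F$. As $W$ and the $P_k$ are block diagonal,
\[
\widetilde\Phi_k^T\widetilde\Phi_k=\sum_z\rho_z\,\Phi_{k,z}^T\Phi_{k,z}.
\]
Grouped by $v$, this is a sum of independent positive semidefinite matrices of norm $O(m/\Delta)$. Its mean is $\Phi_k^T\Phi_k$, which has norm $O(1)$. By~\eqref{eq:bernstein}, with the stated probability it is within $\eta^4$ of its mean for every $k$. Then~\eqref{eq:gram} gives an orthogonal map $U_k$ of the range of $P_k$ with $\|U_k\Phi_k-\widetilde\Phi_k\|\le2\eta^2$.

Put $U=\bigoplus_{k\ge0}U_k$ and $U'=U_{-1}\oplus\bigoplus_{k\ge1}WU_kW^T$. Then $U'$ preserves the range of $T$, and summing over $k$ gives the first two bounds. The matrix $\bar T=\sum_{k\ge1}k\eta\,WP_k$ satisfies $\|T-\bar T\|\le\eta$ and $U'\bar TU^T=\bar T$, which gives the third.
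\end{proof}

\para{Splitting off an acyclic part.}
The second lemma is the source of the relative error bounds.

\begin{lemma}\label{lem:split}
Suppose that the coboundary matrices of a cochain complex have the block form
\begin{equation}\label{eq:block}
D_\ell=\begin{pmatrix}D_\ell^0&0\\R_\ell&D_\ell^Q\end{pmatrix},
\end{equation}
and that the Hodge Laplacian of $D^Q$ in dimension $i$ has least eigenvalue at least $\theta>0$. Then the pseudoinverses of $T=D^Q_{i-1}$ and of $D_i^Q$ have norm at most $\theta^{-1/2}$. With $G=T^+R_{i-1}$ and $F=(D_i^Q)^+R_i$,
\begin{equation}\label{eq:split}
D_{i-1}=\begin{pmatrix}I&0\\-F&I\end{pmatrix}\begin{pmatrix}D^0_{i-1}&0\\0&T\end{pmatrix}\begin{pmatrix}I&0\\G&I\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
The Hodge decomposition gives the norm bounds and the identity $I=TT^++(D_i^Q)^+D_i^Q$. From $D_iD_{i-1}=0$ we get $D_i^QR_{i-1}=-R_iD^0_{i-1}$. Therefore $R_{i-1}=TG-FD^0_{i-1}$, which is~\eqref{eq:split}.
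\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The pinned vertices.}
Put $\kappa=\epsilon/(4(d+1))$. For each Laplacian, choose $O(1)$ eigenvalues of $\Lcal_K$ such that every eigenvalue is within $\epsilon/4$ of a chosen one. For each chosen $\lambda$, let $\tau$ be an inclusion-maximal simplex for which $\Lcal_K^\tau$ has an eigenvalue $\lambda'$ with $|\lambda-\lambda'|\le|\tau|\kappa$. Such a simplex exists because $\varnothing$ qualifies. By maximality,
\begin{equation}\label{eq:witness}
|\lambda-\lambda'|\le\epsilon/4\qquad\text{and}\qquad\operatorname{dist}\big(\lambda',\Sigma^\tau(\Lcal_K)\big)>\kappa .
\end{equation}
Let $Z$ be the union of these simplices. Then $|Z|=O(1)$.

\smallskip
\emph{Parameters.}
Take $r\ge|Z|$ sufficiently large in terms of $d$ and $\epsilon$. The implied constants below do not depend on $r$. Put $\eta=r^{-2}$, $\gamma=\eta/(2^rr^2)$ and $B=B(r,\gamma)$. Finally, take $A$ sufficiently large in terms of all of these. If $\Delta<A\log n$, then $J=K$ satisfies the theorem. Otherwise let $\nu$ be the pattern of Proposition~\ref{prop:pattern} for $N=\Delta/(A\log n)$. We may assume $rBm\le\Delta\le n$.

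We first analyze the algorithm with no vertex pinned. We will require $r\eta^{-1}n^{O(1)}$ events, each supplied by~\eqref{eq:bernstein} or by Lemma~\ref{lem:rotation}. Given success at the earlier stages, each event fails with probability at most $\eta^{-1}n^{O(1)}\exp(-\Omega(\eta^8A\log n))$. For large $A$, therefore,
\begin{equation}\label{eq:failure}
\Pr[\text{some required event fails}]\le n^{-r}/4 .
\end{equation}

\smallskip
\emph{The chain of complexes.}
We construct dimension-preserving simplicial maps
\[
K\longleftarrow K^\circ\longleftarrow K^{(0)}\longleftarrow K^{(1)}\longleftarrow\cdots\longleftarrow K^{(r)}\longleftarrow J
\]
whose composition is the inclusion of $J$ in $K$. Call a dimension $i$ \emph{gapped} if $\theta_i(K)\ge\epsilon$. Say that a map $\pi\colon Y\to X$ in the chain has \emph{error $t$} if the following hold.
\begin{enumerate}
\item[(B)] For all Laplacians and all $\tau\in Y$, the matrices $\Lcal_Y^\tau$ and $\Lcal_X^{\pi\tau}$ are $t$-matched outside $\Sigma^{\pi\tau}(\Lcal_X)$.
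\item[(C)] For gapped $i\ge1$, consider the lists of nonzero eigenvalues of $\Lcal^{\up}_{i-1}$ on $X$ and on $Y$. After adjoining to them some numbers that are at least $\theta_i(K)-O(r^{-1/2})$, the ordered lists agree up to a factor $1\pm t$.
\item[(D)] For gapped $i$, the map $\pi^*$ is injective on $H^i$, and it is bijective if $i+1$ is also gapped.
\end{enumerate}
The errors will sum to $O(r^{-1/2})$. Applied to the simplices strictly containing $\tau$, property (B) shows that
\begin{equation}\label{eq:drift}
\text{every point of }\Sigma^\tau(\Lcal_Y)\text{ is within }t\text{ of }\Sigma^{\pi\tau}(\Lcal_X).
\end{equation}
So, for gapped $i$, each complex constructed along the way has $\theta_i\ge\theta_i(K)-O(r^{-1/2})\ge\epsilon/2$.

\smallskip
\emph{Step 1: separating the classes.}
By~\eqref{eq:spread} and the scalar case of~\eqref{eq:bernstein}, we may require that
\[
\sum_{v:\,c(v)=j}w(\sigma\cup v)\le\frac2r\,w(\sigma)\qquad\text{for all }\sigma\in K\text{ and }j\in[r].
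\]
Let $K^\circ$ consist of the simplices whose vertices have distinct classes, with their original weights. Below the top dimension it has $1-2d/r\le\omega\le1$.

Write $D_i=D_i'+E_i$, where $E_i$ contains the entries $(\sigma\cup v,\sigma)$ with $c(v)\in c(\sigma)$. By~\eqref{eq:norm}, $\|E_i\|=O(r^{-1/2})$. Let $\beta(\sigma)$ be the set of vertices of $\sigma$ that share their class with another vertex of $\sigma$. Adding a vertex of a new class does not change $\beta$, so $D'$ is block diagonal according to the value of $\beta$.

Fix $\tau\in K^\circ$ and restrict $D'$ to the simplices containing $\tau$. The block $\beta=\varnothing$ is $D^\tau_{K^\circ}$. A block with $\beta\ne\varnothing$ is also a block of the restriction of $D'$ to the simplices containing $\tau\cup\beta$, and $\tau\cup\beta\supsetneq\tau$. The eigenvalues of its Laplacian are thus within $O(r^{-1/2})$ of $\Sigma^\tau(\Lcal_K)$. This proves (B) with error $O(r^{-1/2})$.

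Now write the coboundary of $K$ in the form~\eqref{eq:block}, with $D^0$ the coboundary of $K^\circ$ and $D^Q$ that of the relative cochain complex of $(K,K^\circ)$. Up to $O(r^{-1/2})$, the matrix $D^Q$ is the sum of the blocks with $\beta\ne\varnothing$. In a gapped dimension $i$, its Hodge Laplacian therefore has least eigenvalue at least $\theta_i(K)-O(r^{-1/2})$. In particular $H^i(K,K^\circ)=0$, and the long exact sequence of the pair gives (D). Each $R_\ell$ is a submatrix of $E_\ell$, so the outer factors in~\eqref{eq:split} are $I+O(r^{-1/2})$. This gives (C).

\smallskip
\emph{Step 2: multiplying by the pattern.}
Let $K^{(0)}$ be the partite product (compare~\cite{FI}) of $K^\circ$ with the pattern. Its simplices are the pairs $(\sigma,x)$, where $\sigma\in K^\circ$ and $x$ assigns values to the coordinates $c(\sigma)$ with $\nu(x)>0$. The vertices of $(\sigma,x)$ are the pairs $(v,x_{c(v)})$, its orientation is that of $\sigma$, and its weight is $w(\sigma)\nu(x)$. The projection to $K^\circ$ preserves $\omega$.

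A cochain on $K^{(0)}$ assigns a function $a_\sigma\in\Fcal_{c(\sigma)}$ to each $\sigma$, and its squared norm is $\sum_\sigma w(\sigma)\|a_\sigma\|^2_{L^2(\nu)}$. The coboundary is the usual alternating sum, taken in $L^2(\nu)$. Decompose each $a_\sigma$ by Lemma~\ref{lem:ES}. A subset of $c(\sigma)$ equals $c(\tau')$ for a unique face $\tau'\subseteq\sigma$, and this face does not change when a vertex is added to $\sigma$. We obtain an isomorphism of cochain complexes
\begin{equation}\label{eq:product}
C^\varnothing_{K^{(0)}}\ \cong\ \bigoplus_{\tau'\in K^\circ}C^{\tau'}_{K^\circ}\otimes\mathcal H_{c(\tau')},
\end{equation}
which distorts norms by a factor $1+O(\eta)$. (This is a metric analogue of the homology decomposition of inflated complexes in~\cite{BWW}.) The summand $\tau'=\varnothing$ consists of the cochains pulled back from $K^\circ$. All other summands are copies of links, whose Hodge Laplacians in a gapped dimension $i$ have least eigenvalue at least $\theta_i(K^\circ)$. This proves (C), (D) and the case $\tau=\varnothing$ of (B), with error $O(\eta)$.

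For a general simplex $(\tau,x)$, condition $\nu$ on $x$. The same argument decomposes $C^{(\tau,x)}_{K^{(0)}}$ into one copy of $C^\tau_{K^\circ}$ and copies of $C^{\tau'}_{K^\circ}$ with $\tau'\supsetneq\tau$. This completes (B).

\smallskip
\emph{Step 3: choosing the colors, one class at a time.}
For $j=1,\dots,r$, reveal $\chi(v)$ for the vertices $v$ of class $j$. Obtain $K^{(j)}$ from $K^{(j-1)}$ by deleting the vertices $(v,x)$ of class $j$ with $x\ne\chi(v)$, and multiplying by $m$ the weight of each remaining simplex that has a vertex of class $j$.

For a vertex $z$ of class $j$, the ratio of the weights of $\sigma\cup z$ and $\sigma$ in $K^{(j-1)}$ is a ratio of weights in $K$ times a conditional probability under $\nu$. It is therefore at most $1/\Delta$. This step changes only the contribution of class $j$ to $\omega(\sigma)$. That contribution becomes a sum of independent terms in $[0,m/\Delta]$ whose mean is its old value. By~\eqref{eq:bernstein}, we may require that $\omega$ changes by at most $\eta$ on every surviving simplex. Consequently
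\begin{equation}\label{eq:omega}
\omega=1+O(1/r)\quad\text{below the top dimension, in every }K^{(j)}.
\end{equation}

Fix $\tau\in K^{(j-1)}$. If $\tau$ has a vertex of class $j$ and survives, then $D^\tau$ does not change. Suppose that it has no such vertex. Every simplex has at most one vertex of class $j$. So $D^\tau$ has the form~\eqref{eq:block}, where $D^0$ acts on the simplices with no such vertex and
\[
D^Q=\bigoplus_zD^{\tau\cup z},\qquad R_\ell=(R_{\ell,z})_z,\qquad\|R_{\ell,z}\|^2\le1/\Delta .
\]
Here $z$ runs over the vertices of class $j$, and a block is empty if $\tau\cup z$ is not a simplex. The norm bound holds because $R_{\ell,z}$ has at most one nonzero entry in each row and column. Let $\widetilde D$ be obtained by replacing each $R_\ell$ with $\widetilde R_\ell$. The blocks with $\rho_z=0$ then decouple:
\begin{equation}\label{eq:decouple}
\widetilde D=D^\tau_{K^{(j)}}\oplus\bigoplus_{z:\,\rho_z=0}D^{\tau\cup z}_{K^{(j-1)}}.
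\end{equation}

Each Laplacian of $D^\tau$ equals $M^TM$, where $M$ is $D_i^\tau$, or $(D^\tau_{i-1})^T$, or the two stacked. In all three cases, $M$ and the corresponding matrix for $\widetilde D$ have the form
\[
M=\begin{pmatrix}M^0&G^T\\F&T\end{pmatrix},\qquad\widetilde M=\begin{pmatrix}M^0&\widetilde G^T\\\widetilde F&T\end{pmatrix}.
\]
Here $T$ is block diagonal over $z$, the map $F$ is zero or $R_i$, and $G$ is zero or $R_{i-1}$, padded with zeros as needed. We require the conclusion of Lemma~\ref{lem:rotation}. It gives
\[
\big\|(I\oplus U')\,M\,(I\oplus U^T)-\widetilde M\big\|=O(\eta).
\]
Thus the ordered eigenvalues of $M^TM$ and $\widetilde M^T\widetilde M$ differ by $O(\eta)$. Together with~\eqref{eq:decouple}, this is (B).

Now let $\tau=\varnothing$ and let $i$ be gapped. The relative cochain complex of $(K^{(j-1)},K^{(j)})$ is $\bigoplus_{\rho_z=0}C^z$, which has no cohomology in dimension $i$. This gives (D).

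For (C), take $T,G,F$ from Lemma~\ref{lem:split}. The pseudoinverses there are block diagonal and have norm $O(1)$, so Lemma~\ref{lem:rotation} applies again, and we require its conclusion. The matrix $\widetilde D_{i-1}$ has the factorization~\eqref{eq:split} with $\widetilde G,\widetilde F$ in place of $G,F$. Since $U'$ preserves the range of $T$,
\[
U'TU^T=TS,\qquad\text{where}\quad S=I+T^+(U'TU^T-T)=I+O(\eta).
\]
Comparing the two factorizations gives
\[
(I\oplus U')\,D_{i-1}\,(I\oplus U^T)=\begin{pmatrix}I&0\\\widetilde F-U'F&I\end{pmatrix}\widetilde D_{i-1}\begin{pmatrix}I&0\\SUG-\widetilde G&S\end{pmatrix}.
\]
Both outer factors on the right are $I+O(\eta)$. So the singular values of $D_{i-1}$ and $\widetilde D_{i-1}$ agree up to a factor $1+O(\eta)$. The nonzero squared singular values of the extra blocks in~\eqref{eq:decouple} are at least $\theta_i(K^{(j-1)})$, and (C) follows. The $r$ maps of this step have total error $O(r\eta)=O(1/r)$.

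\smallskip
\emph{Step 4: normalizing.}
Projection identifies $K^{(r)}$ with the complex $J$ of Algorithm~\ref{alg}, carrying the weights
\begin{equation}\label{eq:hatw}
\hat w(\sigma)=w(\sigma)\,m^{|\sigma|}\,\nu(\chi_\sigma).
\end{equation}
Every vertex is present, and $\hat w(v)=w(v)$. By~\eqref{eq:omega}, $J$ is pure of dimension $d$, and downward induction gives $w_J=(1+O(1/r))\hat w$ on all simplices. This proves the claim about vertex weights, and it shows that the last map has error $O(1/r)$. It also shows that $J$ has minimum degree $\Omega(\Delta/m)=\Omega(r)$.

\smallskip
\emph{Composing the steps.}
Compose the pairings in (B). An eigenvalue that can be followed along the whole chain moves by $O(r^{-1/2})$. One that cannot is within $O(r^{-1/2})$ of the corresponding set $\Sigma$ of some complex in the chain, and hence, by~\eqref{eq:drift}, within $O(r^{-1/2})$ of $\Sigma^\tau(\Lcal_K)$. This proves (b), with an error $t=O(r^{-1/2})$ that we may assume is less than $\kappa$.

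For (c), choose $\theta'=\theta-O(r^{-1/2})$ below all the numbers adjoined in (C). Adjoining them does not affect $\min\{\lambda_k,\theta'\}$. This quantity therefore changes by a factor $1+O(r^{-1/2})$ along the chain. As $\theta\ge\epsilon$, replacing $\theta'$ by $\theta$ costs another such factor.

Part (d) follows from (D), apart from its last alternative. In that case, since $t<\epsilon$, every zero eigenvalue of the Hodge Laplacian of $J$ must be paired with a zero eigenvalue of $K$. So $\dim H^i(J)\le\dim H^i(K)$, and the injective restriction map is bijective.

By (b) and Lemma~\ref{lem:local}, every eigenvalue of $\Lcal_J$ is within $t+O(\Delta^{-1/2})\le\epsilon$ of an eigenvalue of $\Lcal_K$. This is half of (a).

\smallskip
\emph{Pinning.}
Running the algorithm with $Z$ pinned is the same as conditioning on an event of probability $(rm)^{-|Z|}\ge n^{-r}$. By~\eqref{eq:failure}, everything proved so far still holds with probability at least $3/4$. Now each simplex $\tau$ in~\eqref{eq:witness} belongs to $J$. Since $t<\kappa$, the eigenvalue $\lambda'$ is paired with an eigenvalue of $\Lcal_J^\tau$. By Lemma~\ref{lem:local} applied to $J$, the latter is within $O(r^{-1/2})$ of an eigenvalue of $\Lcal_J$. Hence every eigenvalue of $\Lcal_K$ is within $\epsilon/2+O(r^{-1/2})\le\epsilon$ of an eigenvalue of $\Lcal_J$. This completes (a).

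\smallskip
\emph{Size.}
Fix $i$, and let $a(\tau)$ be the number of $i$-simplices of $K$ containing $\tau$. Let $v\in\tau$. For each such simplex $\sigma$, the face $\sigma\setminus v$ has at least $\Delta$ cofaces, all of which contain $\tau\setminus v$. Each $i$-simplex arises in this way at most $d+1$ times. So $\Delta a(\tau)\le(d+1)a(\tau\setminus v)$, and by induction
\[
a(\tau)\le\Big(\frac{d+1}{\Delta}\Big)^{|\tau|}n_i(K)\le m^{-|\tau|}n_i(K).
\]
An $i$-simplex $\sigma$ with $\sigma\cap Z=\tau$ has $m^{i+1-|\tau|}$ equally likely colorings. Given the classes, at most $Bm$ of them fit the pattern. Summing over $\tau\subseteq Z$ gives $\Exp\,n_i(J)\le2^{|Z|}Bm^{-i}n_i(K)$. Since $m\ge\Delta/(AB\log n)$, Markov's inequality gives~\eqref{eq:size} for all $i$ with probability at least $3/4$. Thus the output satisfies the whole theorem with probability at least $1/2$.
\end{proof}

\para{Computing the sparsifier.}
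The set $Z$ was used only for the converse statement in (a). With $Z=\varnothing$, all other conclusions hold with probability at least $1/2$. In that form the algorithm needs no linear algebra. Once the pattern is tabulated, the fate of a simplex is decided by the classes and colors of its vertices.

\para{Remark.}
Some hypothesis is needed in (d). Let $K$ be the join of the graph $K_{k,k}$ with the disjoint union of two copies of $K_{k,k}$. This $3$-complex has $6k$ vertices, minimum degree $k$, and $\dim H^2(K)=(k-1)^2$. A subcomplex satisfying~\eqref{eq:size} has only $O(k\log^2k)$ triangles.

\section{A lower bound for multilevel sparsification}
\label{sec:lower}

The Linial--Meshulam complex $Y_d(n,p)$ has a complete $(d-1)$-skeleton on $n$ vertices, and it contains each $d$-simplex independently with probability $p$. We give its $d$-simplices equal weights. Let $p=n^{-\alpha}$ with $0<\alpha<1$ fixed. With probability tending to one, the complex is pure, it has $\Theta(pn^{d+1})$ top simplices, and its minimum degree is $\Delta=(1-o(1))pn$. Gundert and Wagner~\cite{GW} proved that, with probability tending to one, all nonzero eigenvalues of its normalized Laplacian $\Lcal^{\up}_{d-1}$ are $1+O((pn)^{-1/2})$.

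\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $0<\alpha<1$ and $0<\epsilon\le1/2$. With probability tending to one, $K=Y_d(n,n^{-\alpha})$ has the following property. Every pure $d$-dimensional subcomplex $J$ on all $n$ vertices that satisfies Theorem~\ref{thm:main}(a), for some choice of normalized weights, has
\[
n_i(J)=\Omega\big(n^{-4d^2\epsilon}\,\Delta^{-i}\,n_i(K)\big)\qquad(0\le i\le d).
\]
\end{theorem}

\begin{proof}
Put $g=1/(2\epsilon)$ and $k_0=\frac13n^{\alpha-4(d+1)\epsilon}$. The link in $K$ of a $(d-2)$-simplex is a random graph with edge probability $p$. A subgraph on $k$ vertices with minimum degree at least $g$ has at least $gk/2$ edges. The probability that some link has such a subgraph with $k\le k_0$ is therefore at most
\[
n^{d-1}\sum_{1\le k\le k_0}n^k(3kp)^{gk/2}\le n^{d-1}\sum_{k\ge1}n^{-dk}=o(1).
\]
Assume that no link has one, and that the largest eigenvalue of $\Lcal^{\up}_{d-1}$ on $K$ is at most $1+\epsilon$. On $J$ it is then at most $1+2\epsilon$.

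Let $\tau$ be a $(d-2)$-simplex of $J$. Up to signs, the normalized graph Laplacian of its link in $J$ is a principal submatrix of $\Lcal^{\up}_{d-1}$, so its eigenvalues are at most $1+2\epsilon$. We apply Hoffman's argument. If the link has chromatic number $q$, map its color classes to $q$ unit vectors with pairwise inner products $-1/(q-1)$. Whatever the weights are, this vector-valued function has Rayleigh quotient $1+1/(q-1)$. Hence $q-1\ge g$, and the link contains a subgraph of minimum degree at least $g$. It must then have more than $k_0$ vertices.

Since $J$ is pure, every simplex of dimension at most $d-2$ has more than $k_0$ cofaces. Double counting gives $n_i(J)\ge nk_0^i/(i+1)!$ for $i\le d-1$, and purity gives $n_d(J)\ge n_{d-1}(J)/(d+1)$. Finally, $\Delta^{-i}n_i(K)$ is $\Theta(n^{1+\alpha i})$ for $i\le d-1$ and $\Theta(n^{1+\alpha(d-1)})$ for $i=d$.
\end{proof}

\section{Applications}
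\label{sec:applications}

\subsection{Local spectral expansion}

For $\lambda\ge0$, a normalized complex is a \emph{$\lambda$-local spectral expander} if, in every link of dimension at least one (including the whole complex), the random walk on the $1$-skeleton has second eigenvalue at most $\lambda$. It is \emph{two-sided} if the least eigenvalues are also at least $-\lambda$.

\begin{corollary}
Fix $d$ and $\epsilon$. Every $d$-dimensional $\lambda$-local spectral expander of minimum degree at least $\Delta$ contains a weighted spanning $(\lambda+\epsilon)$-local spectral expander of dimension $d$ satisfying~\eqref{eq:size}. The same is true for two-sided expanders.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) to the up Laplacian in dimension $|\tau|$. Then $\Lcal^\tau$ is the normalized graph Laplacian of the link, and $\Sigma^\tau=\{1\}$. So the eigenvalues of the walk in $J$ that exceed $\epsilon$ in absolute value are paired one-to-one with eigenvalues of the walk in $K$, to within $\epsilon$.
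\end{proof}

\subsection{Spectral clustering}

The clustering method of~\cite{OPW} uses an unsigned affinity between edges, equal to the weight of their common triangle. Let $P$ be this affinity matrix, normalized symmetrically by its row sums. For a normalized complex with $d\ge2$, erasing the signs in $D_1$ turns $\Lcal_1^{\up}$ into $I+2P$. The proofs of Theorem~\ref{thm:main}(a,b) use neither the signs of the incidence matrices nor the identity $D_iD_{i-1}=0$. We may therefore add the unsigned matrices to the list of Laplacians. The resulting subcomplex also preserves the spectrum of $P$ in the sense of (a) and (b).

\subsection{Label propagation}

Here we regard Laplacians as operators on cochains, with the weighted norms. Restriction to $J$ almost commutes with them.

\begin{proposition}\label{prop:restrict}
In the setting of Theorem~\ref{thm:main}, construct $J$ with the parameters of its proof and with $Z=\varnothing$. For any fixed Laplacian and any fixed cochain $h$ on $K$ of the corresponding dimension, with probability at least $1-\epsilon$,
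\[
\big\|\Lcal_J(h|_J)-(\Lcal_Kh)|_J\big\|_J\le\epsilon\|h\|_K .
\]
\end{proposition}

\begin{proof}
First give $J$ the weights $\hat w$ of~\eqref{eq:hatw}, extended by zero to $K$. Then $\Exp\hat w\le w$. The coboundary commutes with restriction exactly. Its adjoint on $K$ is
\[
(\delta^*b)(\sigma)=\sum_v\pm p_v\,b(\sigma\cup v),\qquad p_v=\frac{w(\sigma\cup v)}{w(\sigma)}\le\frac1\Delta .
\]
On $J$, each $p_v$ is multiplied by a factor $\xi_v\in[0,m]$. Given the classes and colors on $\sigma\in J$, these factors are independent and have mean $1-|\sigma|/r$. So the conditional mean square difference of the two adjoints at $\sigma$ is at most $(d^2/r^2+m/\Delta)\sum_vp_vb(\sigma\cup v)^2$. Summing over $\sigma$,
\[
\Exp\big\|\delta^*(b|_J)-(\delta^*b)|_J\big\|_{\hat w}^2=O(1/r)\,\|b\|_K^2 .
\]
Use $b=\delta h$ for the up Laplacian and $b=h$ for the down Laplacian. Outside the failure event~\eqref{eq:failure}, the coboundary of $J$ has norm $O(1)$. Passing from $\hat w$ to $w_J$ then changes the Laplacians by $O(1/r)$ and the norms by a factor $1+O(1/r)$. Since also $\Exp\|h|_J\|^2_{\hat w}\le\|h\|_K^2$, Markov's inequality finishes the proof for large $r$.
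\end{proof}

Regularized label propagation solves $(\Lcal+\Gamma)h=\Gamma y$, where $y$ holds the labels and $\Gamma$ is diagonal with entries at least $\mu>0$. Let $h$ be the solution on $K$, and let $h'$ be the solution on $J$ with the restricted data. Then
\[
(\Lcal_J+\Gamma)(h|_J-h')=\Lcal_J(h|_J)-(\Lcal_Kh)|_J .
\]
For data fixed in advance, Proposition~\ref{prop:restrict} gives $\|h|_J-h'\|_J\le(\epsilon/\mu)\|h\|_K$ with probability at least $1-\epsilon$.

\section{Discussion}
\label{sec:discussion}

For a pure complex of minimum degree $\Delta$, and for fixed $d$ and $\epsilon$, each successive dimension can be thinned by a further factor of order $\Delta/\log n$ while all normalized spectra are preserved as sets to additive error $\epsilon$. Several limitations remain.

\para{Irregular complexes.}
The rate of thinning is set by the minimum degree, so a single sparse region limits it everywhere, and there is no saving when $\Delta=O(\log n)$. It would be useful to let the rate vary across the complex, perhaps according to generalized effective resistances.

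\para{Relative error in the top dimension.}
Because $\theta_d=0$, Theorem~\ref{thm:main} approximates $\Lcal^{\up}_{d-1}$ only additively. We do not know when a small number of additional simplices would restore a relative error bound there.

\para{Constants and logarithms.}
The constant $C(d,\epsilon)$ is very large, since it includes the degree of an expander whose dimension grows with $1/\epsilon$. A polynomial dependence on $1/\epsilon$ would be needed for practical use. We also leave open whether every complex of minimum degree $\Omega(n)$ has a multilevel sparsifier with $O(n)$ simplices.

\end{document}
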